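\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sstop}{S^{\mathrm{stop}}}
\newcommand{\Smin}{S^{\min}}
\newcommand{\Put}{\mathsf{put}}
\newcommand{\Get}{\mathsf{get}}

\title{Safe Controllability under Combined Attacks with Unbounded Sensor Delays: A Trichotomy for Regular Attack Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carvalho, Wu, Kwong and Lafortune characterized when a finite supervisory control system can be protected from one type of instantaneous attack by disabling all controllable events upon detection. We extend their condition and its test to attackers that override actuators, replace each exposed sensor event by a string from a regular language, inject and replay readings, and hold readings in unbounded FIFO links. Control commands are not delayed. We determine exactly which of these attack classes admit a test for all finite plants, where a plant may also have secure sensors and actuators. A test exists if and only if, on every link, each event that cannot be erased can imitate each event that cannot be replayed; imitation is an inclusion of regular languages. A second condition of the same form divides the decidable classes into those with an elementary test and those that are Ackermann-hard. The same trichotomy governs the existence of any defense that preserves the nominal behavior. For attackers given by arbitrary finite transducers, we show that no effective classification is possible.
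\end{abstract}

\section{Introduction}

An attacker who sits between a plant and its supervisor can change what the sensors report and also when the reports arrive. The two abilities interact, since a reading that is held back now can be altered and delivered later.

Carvalho, Wu, Kwong and Lafortune \cite{CWKL}, building on the fault-tolerant control of \cite{Paoli}, studied a defense that disables all controllable events once an attack is certain. Their main result is that this defense prevents damage exactly when the system is \emph{GF-safe controllable}, a property that can be tested with a diagnoser or a verifier. The result is stated for one attack type at a time (actuator enablement, sensor erasure or sensor insertion), and combinations are sketched. All attacks act at once, so the attacked system is a finite automaton.

Later work has widened both the attacks and the defenses. Lima et al.\ treat combined sensor and actuator attacks \cite{Lima19} and design a security supervisor that intervenes only when there is a risk of damage \cite{Lima22}. Oliveira et al.\ \cite{Oliveira} study recovery after detection. Replacement of events by strings is considered by Su \cite{Su} and in the ALTER model of Zheng, Shu and Lin \cite{ZSL,ZSL26}, and transducer attackers by Wang et al.\ \cite{Wang}. Bounded delays are treated in \cite{Lin} and, together with sensor attacks, in \cite{Tai}. All of these analyses rest on finite-state models. An attacker, however, need not respect a bound on the delay.

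Without such a bound, the closest work is on channel machines. Reachability is undecidable for perfect queues \cite{BZ}. It is decidable when every message can be lost \cite{AJ}, when every message can be inserted \cite{CFP}, and under unrestricted corruption or reordering \cite{SY}. Networks of perfect and lossy channels are classified in \cite{CS}, and queues that lose only some letters are studied algebraically in \cite{KKP}. Attack classes are less homogeneous than these models: one sensor may be erasable, a second forgeable, and a third replaceable by certain strings only. We know of no earlier classification of such mixtures.

Our contributions are the following. First, we extend safe controllability to combined attacks with replay and unbounded sensor delays, and characterize when any defense that preserves the nominal behavior succeeds (Theorem~\ref{thm:exact}). This step is simple. Second, we decide for every regular attack class whether these conditions admit an elementary test, only a test that is not primitive recursive, or no test (Theorem~\ref{thm:main}). This is the main result. Its decidable side includes links on which an additional pending message can hinder the attacker, so the subword argument for lossy channels does not apply directly. We combine that argument with the induction of Rackoff \cite{Rackoff}. Third, we show that no effective classification exists for transducer attackers (Proposition~\ref{prop:fst}). Throughout, plant and supervisor are finite and commands arrive without delay. The lower bounds use plants with two secure events.

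Sections~\ref{sec:types} and~\ref{sec:frame} set up the model, and Section~\ref{sec:det} states the two theorems. Section~\ref{sec:test} gives the test and Section~\ref{sec:limits} the lower bounds. An example and conclusions follow. The longer proofs are in the appendices.

\section{Types of attacks}\label{sec:types}

On the actuator side, the attacker can enable or disable the events of a set $E_{c,v}$, as in \cite{CWKL}. On the sensor side, its abilities are described as follows.

\begin{definition}[Regular attack class]
A class $\A$ consists of a finite set $\Sigma$ of \emph{exposed} events and the following data.
\begin{description}
\item[Replacement.] For each $\sigma\in\Sigma$, a regular language $R(\sigma)\subseteq\Sigma^*$ with $\sigma\in R(\sigma)$. The event may be reported as any string of $R(\sigma)$. It is \emph{erasable} if $\eps\in R(\sigma)$.
\item[Insertion.] A regular language $I\subseteq\Sigma^*$ of strings that can be injected at any time.
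\item[Replay.] A set $\Sigma_r\subseteq\Sigma$ of \emph{replayable} events. Once $\sigma\in\Sigma_r$ has occurred, the strings of $R(\sigma)$ can be injected at any time.
\item[Delay.] Disjoint sets $\Lambda_1,\dots,\Lambda_d\subseteq\Sigma$, with $d\ge0$, called \emph{links}. The events of a link wait in a common unbounded FIFO queue until the attacker releases them.
\end{description}
\end{definition}

The sensor attacks of \cite{CWKL} have $d=0$ and $\Sigma_r=\emptyset$. Erasure corresponds to $R(\sigma)=\{\sigma,\eps\}$ and insertion to $I=\Sigma$. Events on different links can overtake each other, so singleton links model arbitrary reordering.

\section{Mathematical framework}\label{sec:frame}

The plant is a deterministic finite automaton $G=(X,E,f,x_0)$ with unsafe states $X_f$. Its events are partitioned into controllable and uncontrollable ones, $E=E_c\,\dot\cup\,E_{uc}$, and into observable and unobservable ones, $E=E_o\,\dot\cup\,E_{uo}$. The natural projection onto $E_o$ is $P$. We require $E_{c,v}\subseteq E_c$ and $\Sigma\subseteq E_o$. An event of $E_c\cap E_o$ outside $E_{c,v}\cup\Sigma$ is \emph{secure}.

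A \emph{policy} is any map $D:E_o^*\to2^{E_c}$. Its attack-free language $\mathcal L(D/G)$ consists of the strings of $G$ in which the event following each prefix $s$ lies in $E_{uc}\cup D(P(s))$. The nominal supervisor $S$ is a policy realized by a complete deterministic finite automaton $H$ over $E_o$, with states $X_H$ and an output set at each state. We put $K=\mathcal L(S/G)$ and assume that no string of $K$ reaches $X_f$. A \emph{system} consists of $G$, $H$, $X_f$ and the event sets above.

Under attack, the closed loop has a plant state $x$, a \emph{history} $y\in E_o^*$ of readings, a set $Z\subseteq\Sigma_r$ of recorded events, and queues $w_\ell\in\Lambda_\ell^*$. Initially $x=x_0$ and the other components are empty. To \emph{deliver} a string is to append it to $y$ in one step. A \emph{run under $D$} is a finite sequence of steps of three kinds.
\begin{description}
\item[Plant step.] An event $\sigma\in E_{uc}\cup E_{c,v}\cup D(y)$ with $f(x,\sigma)$ defined occurs, and $x$ becomes $f(x,\sigma)$. If $\sigma\in\Sigma_r$, it is added to $Z$. If $\sigma\in\Lambda_\ell$, it is appended to $w_\ell$. If $\sigma\in\Sigma$ lies on no link, a string of $R(\sigma)$ is delivered. If $\sigma\in E_o\setminus\Sigma$, then $\sigma$ is delivered.
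\item[Release.] The first event $\sigma$ of a queue is removed, and a string of $R(\sigma)$ is delivered.
\item[Injection.] A string of $I$, or of $R(\rho)$ for some $\rho\in Z$, is delivered.
\end{description}
The policy is \emph{safe} if no run under it reaches $X_f$. Actuator disablement only removes runs, so it needs no rule of its own.

\section{Detection and mitigation of combined attacks}\label{sec:det}

\subsection{Defense strategies}

An attack is certain exactly when $y\notin P(K)$. The defense of \cite{CWKL} is therefore the first of the two policies
\[
\Sstop(y)=\begin{cases}S(y)&\text{if }y\in P(K),\\ \emptyset&\text{otherwise,}\end{cases}
\qquad
\Smin(y)=\{\sigma\in E_c:(\exists s)[P(s)=y,\ s\sigma\in K]\}.
\]
The second enables only what the nominal behavior needs; it is the construction underlying infimal observable superlanguages \cite{RW}. We have $\Smin\subseteq\Sstop\subseteq S$ pointwise.

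\subsection{$\A$-safe controllability}

\begin{definition}
A system is \emph{$\A$-safe controllable} if every run under $S$ that ends in $X_f$ contains a plant step whose event lies in $E_c\setminus E_{c,v}$ and which is taken at a history outside $P(K)$. It is \emph{$\A$-defensible} if some policy $D$ with $\mathcal L(D/G)=K$ is safe.
\end{definition}

The first property is GF-safe controllability carried over to our model, with two adjustments. The event that stops the attack must not be vulnerable, as is also required in \cite{Oliveira}. Moreover, it has to follow the detection only, and not every later action of the attacker.

\begin{theorem}\label{thm:exact}
For every regular attack class $\A$, a system is $\A$-safe controllable if and only if $\Sstop$ is safe, and it is $\A$-defensible if and only if $\Smin$ is safe.
\end{theorem}

\begin{proof}
The runs under $\Sstop$ are exactly the runs under $S$ that contain no step of the kind named in the definition. This proves the first claim. Next, $\Smin\subseteq S$ and $\Smin$ permits every string of $K$, so $\mathcal L(\Smin/G)=K$. Every $D$ with $\mathcal L(D/G)=K$ contains $\Smin$ pointwise, so every run under $\Smin$ is a run under $D$. This proves the second claim.
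\end{proof}

\subsection{Classification of attack classes}

For $\tau\in\Sigma$, let $M(\tau)=(R(\tau)\cup I)^*$. These are the strings that can be produced from a supply of events $\tau$ together with insertions. We say that $\tau$ \emph{imitates} $\sigma$ if $R(\sigma)\subseteq M(\tau)$, or equivalently $M(\sigma)\subseteq M(\tau)$. An event $\tau$ on a link is \emph{scarce} if $\tau\notin\Sigma_r$ and $R(\tau)\not\subseteq I^*$.

\begin{definition}[Type of a class]
A pair $(\sigma,\tau)$ of events on the same link is \emph{separated} if $\sigma\notin\Sigma_r$ and $\tau$ does not imitate $\sigma$. A class has
\begin{itemize}
\item \emph{type 3} if there is a separated pair in which $\tau$ is not erasable;
\item \emph{type 2} if it does not have type 3 and there is a separated pair in which $\tau$ is scarce;
\item \emph{type 1} otherwise.
\end{itemize}
It is \emph{uniform} if, on each link, all scarce events $\sigma$ have the same set $R(\sigma)\setminus I^*$.
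\end{definition}

The type is found by testing $O(|\Sigma|^2)$ inclusions of regular languages.

\begin{theorem}\label{thm:main}
Fix a regular attack class $\A$. Consider the problems of deciding whether a given system is $\A$-safe controllable and whether it is $\A$-defensible.
\begin{enumerate}
\item If $\A$ has type 1, both are decidable in elementary time. If $\A$ is also uniform, $\A$-safe controllability is decidable in polynomial time.
\item If $\A$ has type 2, both are decidable and Ackermann-hard. In particular, neither has a primitive recursive algorithm.
\item If $\A$ has type 3, both are undecidable.
\end{enumerate}
One algorithm, which takes the class as part of its input, serves for all classes of types 1 and 2. The lower bounds hold with $E_{c,v}=\emptyset$, two secure events, and a supervisor that depends only on $\A$.
\end{theorem}

The theorem follows from Theorem~\ref{thm:exact} and Propositions~\ref{prop:dec}--\ref{prop:ack} below. Every class with no links, or with singleton links only, has type 1 and is uniform. The polynomial case thus contains all combinations of the attacks of \cite{CWKL}, even together with string replacement, replay and arbitrary reordering.

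A class of type 1 with $R(\sigma)\subseteq\Sigma\cup\{\eps\}$ for all $\sigma$ is also uniform, because a single letter in $M(\tau)\setminus I^*$ must lie in $R(\tau)$. For letter-by-letter replacements, safe controllability is therefore polynomial, or decidable and Ackermann-hard, or undecidable.

\section{Test of $\A$-safe controllability using a verifier}\label{sec:test}

\subsection{Construction of the verifier}

A \emph{monitor} for a policy $D$ is a nondeterministic finite automaton over $E_o$, with states $Q$ and an output set at each state, that has two properties:
\begin{itemize}
\item[(i)] every path from the initial state that reads $y$ ends with an output contained in $D(y)$;
\item[(ii)] every $y$ is read by such a path whose output after each prefix $y'$ equals $D(y')$.
\end{itemize}

For $\Sstop$, take $Q=(X\times X_H)\cup\{\bot\}$, starting from the pair of initial states. There is an $a$-transition from $(x,h)$ to $(x',h')$ if the nominal closed loop can move between these pairs by a string in $E_{uo}^*a$. Every state also has an $a$-transition to $\bot$. The output of $(x,h)$ is that of $h$, and the output of $\bot$ is empty. The paths that avoid $\bot$ read exactly the strings $y\in P(K)$ and end with output $S(y)$, which gives (i). For (ii), follow such a path along the longest prefix of $y$ in $P(K)$ and then move to $\bot$.

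For $\Smin$, delete $\bot$ and apply the subset construction, keeping the empty set as a state. A subset outputs the controllable events that the nominal closed loop can execute, after an unobservable string, from one of its pairs.

The \emph{verifier} $V$ is obtained from the rules of Section~\ref{sec:frame} by replacing the history by a monitor state and $D(y)$ by its output. It has the finite set of control states
\[
C=X\times Q\times2^{\Sigma_r}
\]
and $d$ queues. A transition appends an event (label $!\sigma$), removes an event from the head of a queue (label $?\sigma$), or leaves the queues alone. For example, $((x,q,Z),?\sigma,(x,q',Z))$ is a transition if some string of $R(\sigma)$ leads from $q$ to $q'$. We omit this transition when $\sigma\in\Sigma_r\setminus Z$, since it could never be used. All transitions can be computed by emptiness tests for regular languages.

A \emph{configuration} is a tuple $(c,w_1,\dots,w_d)$ in which every queued replayable event belongs to the component $Z$ of $c$. Transitions preserve this requirement. A \emph{target} is a configuration with plant state in $X_f$. By (i), every run of $V$ from its initial configuration gives a run under $D$ with the same plant events. By (ii), the converse holds. Hence $D$ is safe if and only if $V$ cannot reach a target.

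\subsection{The test}

For a set $W$ of configurations, let $\mathrm{Pre}(W)$ be the set of its one-step predecessors. Let $\mathrm{Era}(W)$ be the set of configurations obtained from those of $W$ by putting strings of erasable events in front of the queues.

\begin{algorithm}[ht]
\caption{Test of $\A$-safe controllability or $\A$-defensibility}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Inputs:} a class $\A$, a system, and a choice of $D\in\{\Sstop,\Smin\}$
\Statex \textbf{Output:} whether $D$ is safe
\State Build the verifier $V$ for $D$, and let $W$ be the set of targets
\Repeat
\State $W'\gets W$;\quad $W\gets W\cup\mathrm{Era}(\mathrm{Pre}(W))$
\Until{$W=W'$}
\State \Return true if and only if the initial configuration is not in $W$
\end{algorithmic}
\end{algorithm}

Every set in Algorithm~\ref{alg} is a finite union of products $\{c\}\times L_1\times\dots\times L_d$ with each $L_\ell$ regular. Indeed, the operations change a factor by a right quotient by one letter, by prefixing a regular language, or by restricting its alphabet. Written as strings $cw_1\#\cdots\#w_d$, these sets are regular languages, so every line is effective. The difficulty is termination.

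\begin{example}\label{ex:nonmono}
Let $a$ and $b$ share a link, with $R(a)=\{a,b,aaa\}$, $R(b)=\{a,b\}$ and $I=\Sigma_r=\emptyset$. This class has type 1. From the queue $a$, the attacker can deliver exactly $aaa$. From the longer queue $ba$ it cannot, since the possible lengths are $0$, $1$, $2$ and $4$. The sets $W$ therefore need not be upward closed for the subword order, which is the property used in \cite{AJ}.
\end{example}

\begin{proposition}\label{prop:dec}
If $\A$ has type 1 or 2, Algorithm~\ref{alg} terminates and its answer is correct.
\end{proposition}

The proof, in Appendix~\ref{app:dec}, distinguishes two cases. A queue with many nonerasable events can produce whatever a short attack needs, so its content can be ignored. Queues with few nonerasable events are well-quasi-ordered by the insertion of erasable ones.

\begin{proposition}\label{prop:elem}
For a fixed class of type 1, safety of $\Sstop$ and of $\Smin$ is decidable in elementary time. If the class is also uniform, safety of $\Sstop$ is decidable in polynomial time.
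\end{proposition}

\begin{proof}
See Appendix~\ref{app:elem}.
\end{proof}

\section{Limits of verification}\label{sec:limits}

\subsection{Lower bounds}

A separated pair lets the closed loop use a link as memory. The plant writes to the link, and the supervisor tells the plant, through its commands, what has come out. The data must be encoded so that the attacker's edits cannot produce a false computation.

\begin{proposition}\label{prop:und}
For each class of type 3 there is a fixed supervisor for which safety of $\Sstop$ and safety of $\Smin$ are undecidable, for plants with two secure events and $E_{c,v}=\emptyset$.
\end{proposition}

\begin{proposition}\label{prop:ack}
For each class of type 2 there is a fixed supervisor for which both problems are Ackermann-hard, under the same restrictions on the plants.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:lower} for both propositions.
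\end{proof}

\subsection{Discussion}

One might hope to certify a system by testing it with sufficiently large finite buffers. Suppose that every unsafe instance of size $n$ had a damaging run with at most $b(n)$ pending events at any time. A search of size exponential in $n+b(n)$ would then decide safety. By Theorem~\ref{thm:main}, no primitive recursive $b$ has this property for a class of type 2, and no computable $b$ has it for a class of type 3.

Apart from replay, the edits in our classes do not depend on earlier edits. Some restriction of this kind is necessary. In a \emph{transducer class}, releases and injections are replaced by the moves of a nondeterministic finite transducer on a single link, in the spirit of \cite{Wang}. Each move removes at most one event from the head of the queue and delivers at most one reading.

\begin{proposition}\label{prop:fst}
No algorithm determines, from a transducer class, whether safe controllability is decidable for that class.
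\end{proposition}

\begin{proof}
See Appendix~\ref{app:fst}.
\end{proof}

\section{Traffic control example}

In the traffic system of \cite{CWKL}, two vehicles share a one-way road and must never occupy the same section. Write $a$ and $b$ for their entries into the first section. Either entry may come first in the nominal behavior, so $a,b\in\Smin(\eps)$. Suppose that the two detectors share a link. If the attacker holds back the reading $a$, then $b$ remains enabled and the vehicles collide. The system is not defensible, although no reading has been altered or lost.

Table~\ref{tab} shows what Theorem~\ref{thm:main} says about testing arbitrary plants with such a link. Erasing one sensor and forging the other leaves the problem undecidable. Erasing and forging the same sensor makes it polynomial.

\begin{table}[ht]
\centering
\begin{tabular}{llllcl}
\hline
$R(a)$&$R(b)$&$I$&$\Sigma_r$&Type&Safe controllability\\
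\hline
$\{a\}$&$\{b\}$&$\emptyset$&$\emptyset$&3&undecidable\\
$\{a,\eps\}$&$\{b\}$&$\{b\}$&$\emptyset$&3&undecidable\\
$\{a,\eps\}$&$\{b,\eps\}$&$\emptyset$&$\emptyset$&2&decidable, Ackermann-hard\\
$\{a,b\}$&$\{b,\eps\}$&$\emptyset$&$\emptyset$&2&decidable, Ackermann-hard\\
$\{a,b,aaa\}$&$\{a,b\}$&$\emptyset$&$\emptyset$&1&elementary\\
$\{a,\eps\}$&$\{b\}$&$\{a\}$&$\emptyset$&1&polynomial\\
$\{a\}$&$\{b\}$&$\emptyset$&$\{a,b\}$&1&polynomial\\
\hline
\end{tabular}
\caption{Attack classes on one link $\{a,b\}$.}\label{tab}
\end{table}

\section{Conclusion}

Safe controllability remains an exact condition when actuator attacks are combined with regular replacement, insertion, replay and unbounded delay of sensor readings. Whether it can be tested, and whether the test can be elementary, depends on the inclusions $R(\sigma)\subseteq(R(\tau)\cup I)^*$ between events that share a link. The same holds for the existence of a defense that preserves the nominal behavior.

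We have not determined the exact complexity of each class of type 2 or of each nonuniform class of type 1. Plants without secure events may be easier to verify than our lower bounds indicate. Delayed commands and nonblocking requirements are outside the model.

\appendix

\section{Proof of Proposition~\ref{prop:dec}}\label{app:dec}

By hypothesis, each nonerasable event imitates every nonreplayable event of its link. An \emph{erasure} is a transition $(c,?\sigma,c)$ with $\sigma$ erasable. It is available whenever such a $\sigma$ is at the head of a queue. The \emph{cost} of a run is the number of its transitions that are not erasures.

For each transition $(c,?\sigma,c')$, fix a shortest string of $R(\sigma)$ that witnesses it. Let $\kappa\ge1$ bound the lengths of these strings.

\begin{lemma}\label{lem:imit}
Let $(c,?\sigma,c')$ be a transition with $\sigma\in\Lambda_\ell$. Take a configuration with control state $c$ in which $w_\ell$ contains at least $\kappa$ nonerasable events. Then $c'$ can be reached at cost at most $\kappa$, removing at most $\kappa$ nonerasable events from $w_\ell$ and leaving the other queues unchanged.
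\end{lemma}

\begin{proof}
Let $v\in R(\sigma)$ be the witness. It suffices to deliver $v$ in pieces while following the same path of the monitor.

If $\sigma\in\Sigma_r$, then $\sigma\in Z$ because the transition exists, and we inject $v$. Assume that $\sigma\notin\Sigma_r$. Then $v\in M(\tau)$ for every nonerasable $\tau$ in $w_\ell$. If one such $\tau$ is replayable, it lies in $Z$, and at most $|v|$ injections deliver $v$.

Otherwise the nonerasable events in $w_\ell$ imitate one another. They therefore have a common monoid $M=M(\tau)$, and $v\in M$. Suppose that a nonempty string $v'\in M$ remains to be delivered. Erase events until a nonerasable event $\tau$ is at the head of the queue. Since $M=M(\tau)$, we can write $v'=v_1v''$ with $\eps\ne v_1\in R(\tau)\cup I$ and $v''\in M$. Deliver $v_1$ by releasing $\tau$ or by an injection, and continue with $v''$. There are at most $|v|\le\kappa$ rounds. Each has cost one and removes at most one nonerasable event.
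\end{proof}

For $J\subseteq\{1,\dots,d\}$, let $V_J$ be the verifier that keeps only the queues in $J$. A transition on another link just changes the control state. Call a configuration of $V_J$ \emph{dangerous} if a target is reachable from it in $V_J$.

\begin{lemma}\label{lem:bound}
For each $J$ there is an integer $N_J\ge1$ such that every dangerous configuration of $V_J$ reaches a target at cost at most $N_J$.
\end{lemma}

\begin{proof}
We use induction on $|J|$, starting with $N_\emptyset=|C|$. For $J\ne\emptyset$, let $N=\max_{\ell\in J}N_{J\setminus\{\ell\}}$.

First take a dangerous configuration in which some queue $w_\ell$ has at least $\kappa N$ nonerasable events. Forgetting $w_\ell$ gives a dangerous configuration of $V_{J\setminus\{\ell\}}$, which has a run of cost at most $N$ to a target. We lift this run to $V_J$. Drop its erasures on link $\ell$, replace every other transition $?\sigma$ on that link by the run of Lemma~\ref{lem:imit}, and copy the remaining transitions. The lemma is used at most $N$ times, and each use removes at most $\kappa$ nonerasable events. Its hypothesis therefore holds at each use. The lifted run has cost at most $\kappa N$.

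It remains to treat the set $F$ of configurations with fewer than $\kappa N$ nonerasable events in every queue. For $\gamma,\gamma'\in F$, write $\gamma\le\gamma'$ if $\gamma'$ is obtained by inserting erasable events into the queues of $\gamma$. There are finitely many choices for the control state and the sequences of nonerasable events. For each choice, $\le$ is a finite product of subword orders, one for each gap in these sequences. By Higman's lemma \cite{Higman}, the subword order over a finite alphabet is a well-quasi-order, and hence so is $\le$.

Let $F_n$ be the set of configurations in $F$ that reach a target at cost at most $n$; the run may leave $F$. If $\gamma\le\gamma'$, then $\gamma'$ can copy any run from $\gamma$ at the same cost, by erasing the additional events when they come to the head of a queue. Thus $F_0\subseteq F_1\subseteq\cdots$ is a chain of upward closed subsets of a well-quasi-order, and it is constant from some index $n_0$ on. Take $N_J=\max(n_0,\kappa N)$.
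\end{proof}

Erasures do not change the control state, so only targets reach a target at cost zero. A run of positive cost consists of erasures, one other transition, and a run of smaller cost. Hence, after $n$ iterations of Algorithm~\ref{alg}, $W$ is the set of configurations that reach a target at cost at most $n$. By Lemma~\ref{lem:bound} with $J=\{1,\dots,d\}$, the loop stops. Further iterations would not change $W$, so it is then the set of all dangerous configurations, and the answer is correct. \qed

\section{Proof of Proposition~\ref{prop:elem}}\label{app:elem}

\paragraph{Only scarce events need to be queued.} Let $V'$ be $V$ with the events that are not scarce never entered into a queue, and their release transitions deleted. We claim that $V'$ reaches a target if and only if $V$ does.

If a queued event $\tau$ is not scarce, then $R(\tau)\subseteq I^*$ or $\tau\in Z$. From then on, every string of $M(\tau)$ can be produced by injections. So $V'$ can copy a run of $V$, replacing the releases of such events by injections.

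Conversely, $V$ copies a run of $V'$ by erasing the events that are not scarce and stand in front of the event to be released. This fails only if one of them, say $\tau$, is not erasable. In that case $\tau$ imitates every scarce event of its link. The present release and all later releases on that link can then be replaced by injections. This proves the claim.

\paragraph{The elementary bound.} In a class of type 1, the scarce events of a link imitate one another and so have a common monoid. The last paragraph of the proof of Lemma~\ref{lem:imit} therefore applies to $V'$, with $\tau$ taken to be whichever event is at the head. It shows that, if a queue has length at least $\kappa$, any release transition on that link can be simulated by at most $\kappa$ transitions that remove at most $\kappa$ events.

Define $V'_J$ in the same way as $V_J$, and let
\[
B_0=|C|,\qquad B_{j+1}=|C|\,(|\Sigma|+1)^{d\kappa B_j}+\kappa B_j .
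\]
We show by induction that every dangerous configuration of $V'_J$ reaches a target within $B_{|J|}$ transitions. This is clear for $J=\emptyset$. Let $|J|=j+1$ and take a shortest run to a target. It repeats no configuration. So after at most $|C|(|\Sigma|+1)^{d\kappa B_j}$ transitions it has ended, or some queue $w_\ell$ has length at least $\kappa B_j$. In the second case, forget $w_\ell$, take a run of length at most $B_j$ in $V'_{J\setminus\{\ell\}}$, and lift it by simulating each release on link $\ell$. This reaches a target within $\kappa B_j$ further transitions, as required.

For a fixed class, $d$ is constant, and a product of the monitor with an automaton for $R(\sigma)$ gives $\kappa=O(|Q|)$. Moreover, $|C|$ is polynomial in the size of the system for $\Sstop$, and at most exponential for $\Smin$. Searching all runs of length at most $B_d$ therefore takes elementary time.

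\paragraph{Uniform classes.} Let $R_\ell$ be the common set $R(\sigma)\setminus I^*$ of the scarce events on link $\ell$, or $\emptyset$ if there are none. Replace each queue of $V'$ by a counter. Appending an event increments the counter, and a release decrements it and delivers a string of $R_\ell$.

Every run of this counter system can be performed by $V'$, since any queued event can be reported as any string of $R_\ell$. Conversely, the counter system copies a run of $V'$ by replacing each release that delivers a string of $I^*$ by injections. Each counter is then at least the length of the corresponding queue.

We have obtained a control-state reachability problem for a vector addition system with states, of dimension $d$ and with updates in $\{-1,0,1\}^d$. For a system of size $n$, this problem is decidable in time $n^{2^{O(d)}}$ \cite[Corollary~3.4]{KMSSW}. For $\Sstop$ and a fixed class, this is polynomial. \qed

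\section{Proofs of Propositions~\ref{prop:und} and~\ref{prop:ack}}\label{app:lower}

\subsection{Programs that use the links}

Let $U\subseteq\Sigma^*$ be a finite set of nonempty strings. A \emph{$U$-program} is a finite graph with an initial node $g_0$ and a final node $g_f$. Each edge has one of two labels.
\begin{itemize}
\item $\Put(s)$, for an event $s$ on a link, appends $s$ to its queue and records it if it is replayable.
\item $\Get(u)$, for $u\in U$, performs any sequence of releases and injections that together deliver exactly $u$.
\end{itemize}
The program \emph{accepts} if some execution from $g_0$, with empty queues and $Z=\emptyset$, reaches $g_f$.

\begin{lemma}\label{lem:embed}
There is a supervisor, depending only on $\Sigma$ and $U$, with the following property. From a $U$-program one can construct in polynomial time a plant with $|U|$ secure events and $E_{c,v}=\emptyset$ such that each of $\Sstop$ and $\Smin$ is safe if and only if the program does not accept. If every path from $g_0$ to $g_f$ starts with more than $\max_{u\in U}|u|$ puts and contains a get, then $K$ avoids $X_f$.
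\end{lemma}

\begin{proof}
Introduce a secure event $\hat u$ for each $u\in U$. These are the only controllable events, and the only observable events outside $\Sigma$. The supervisor enables $\hat u$ exactly when the readings received since the last secure event, or since the start, spell $u$. This policy is realized by a finite automaton.

The plant has a state for each node and each edge of the program. It starts in $g_0$, and $X_f=\{g_f\}$. For an edge $t$ from $g$ to $g'$, a new unobservable event leads from $g$ to $t$. From $t$ to $g'$ leads the event $s$ if the label is $\Put(s)$, and the event $\hat u$ if the label is $\Get(u)$. Finally, a new unobservable event $e$ leads from $g_0$ to a safe trap state with a self-loop for every observable event.

An accepting execution directly gives a run under $S$ that reaches $g_f$. Conversely, take such a run; it does not visit the trap. Postpone each release and injection, keeping their order, until just before the next secure event, and discard those after the last one. This is legitimate, because the plant events that are passed are uncontrollable, deliver nothing, and only extend the queues and $Z$. The steps now standing just before $\hat u$ deliver exactly $u$. We obtain an accepting execution.

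Let $y$ be the history of a run under $S$. Each secure event in $y$ was enabled by $S$ after the preceding prefix, and the other events are uncontrollable. Hence $ey\in K$, and $ey\hat u\in K$ for every $\hat u\in S(y)$. It follows that $\Smin(y)=\Sstop(y)=S(y)$, so the three policies have the same runs.

For the last claim, consider a path to $g_f$ without attack. Its initial puts are reported at once and form a string longer than every $u\in U$. No secure event is enabled afterwards, so the plant cannot pass a get.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:und}}

Let $(\sigma,\tau)$ be a separated pair with $\tau$ not erasable, and choose $v\in R(\sigma)\setminus M(\tau)$. Then $\sigma\ne\tau$ and $v\notin\{\eps,\tau\}$. Let $U=\{v,\tau\}$, and consider programs that put only $\sigma$ and $\tau$. Since $\sigma\notin\Sigma_r$, every injected string lies in $M(\tau)$. Every execution therefore has two properties.
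\begin{itemize}
\item[(a)] Each $\Get(v)$ removes at least one $\sigma$, since otherwise $v\in M(\tau)$.
\item[(b)] Each $\Get(u)$ removes at most $|u|$ copies of $\tau$, since $\tau$ is not erasable.
\end{itemize}

Control-state reachability is undecidable for finite automata with one perfect FIFO queue over $\{0,1\}$ that is initially empty (see \cite{BZ}). We may assume that the automaton begins by writing a bit and reading it back. Put $m=2|v|+1$ and $T=\tau^m$, and encode the bits by
\[
0\ \mapsto\ \sigma\,T\,T\,\sigma,\qquad\qquad 1\ \mapsto\ T\,\sigma\,\sigma\,T .
\]
To write a bit, the program puts the letters of its codeword. To read a bit, it goes through the codeword and performs $\Get(v)$ for each $\sigma$ and $\Get(\tau)$ for each $\tau$. The last hypothesis of Lemma~\ref{lem:embed} holds. If the automaton reaches its final state, the program accepts, with each $\sigma$ released as $v$ and each $\tau$ as itself.

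Conversely, take any execution of the program. Let $p_j$ be the number of blocks $T$ written before the $j$th $\sigma$. Let $r_j$ be the number of blocks $T$ read before the $j$th $\Get(v)$. By (a), we can choose a $\sigma$ removed by the $j$th $\Get(v)$; say it is the $i_j$th one written. The indices $i_j$ increase strictly, so $i_j\ge j$. Set $i_0=p_0=r_0=0$.

Between the chosen occurrences $i_{j-1}$ and $i_j$ lie $m(p_{i_j}-p_{i_{j-1}})$ copies of $\tau$; for $j=1$ we count from the start. Each of them is removed by the $(j-1)$th or the $j$th $\Get(v)$, or by a $\Get(\tau)$ in between. By (b),
\[
m\,(p_{i_j}-p_{i_{j-1}})\ \le\ m\,(r_j-r_{j-1})+2|v| .
\]
Since $2|v|<m$, this gives $p_{i_j}-p_{i_{j-1}}\le r_j-r_{j-1}$. Summing, we obtain
\begin{equation}\label{eq:dom}
p_j\le p_{i_j}\le r_j .
\end{equation}

Consider the moment when the $n$th codeword has been read. At least $2n$ copies of $\sigma$ have been written. Codewords are written without interruption, so the $n$th one has been written in full. Each codeword has two $\sigma$'s and two blocks $T$. After subtracting $2(n-1)$ from both entries, the pair $(p_{2n-1},p_{2n})$ is $(0,2)$ if the $n$th written bit is $0$, and $(1,1)$ if it is $1$. The same holds for $(r_{2n-1},r_{2n})$ and the $n$th bit read. The pairs $(0,2)$ and $(1,1)$ are incomparable, so \eqref{eq:dom} forces the two bits to be equal.

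Every accepting execution thus describes a run of the automaton with a perfect queue. Lemma~\ref{lem:embed} completes the reduction. \qed

\subsection{Proof of Proposition~\ref{prop:ack}}

Let $(\sigma,\tau)$ be a separated pair with $\tau$ scarce. Choose $v\in R(\sigma)\setminus M(\tau)$ and $u\in R(\tau)\setminus I^*$. These strings are distinct and nonempty. Let $U=\{u,v\}$, and consider programs that put only $\sigma$ and $\tau$. Neither event is replayable. Hence each $\Get(v)$ removes at least one $\sigma$, and each $\Get(u)$ removes at least one event.

A \emph{reset machine} is a finite automaton with $k$ counters, initially zero. Each instruction increments a counter, decrements a positive counter, or resets a counter to zero. Control-state reachability for reset machines is Ackermann-hard \cite{Sch}. By adding unused counters we may assume that $k>\max(|u|,|v|)$.

We use the usual representation of counters in a lossy queue, $\tau^{n_1}\sigma\cdots\tau^{n_k}\sigma$. The program first puts $\sigma^k$. It simulates each instruction by a round of $k$ phases, one per counter. A phase repeats $\Get(u)\,\Put(\tau)$ any number of times and ends with $\Get(v)\,\Put(\sigma)$. The phase of the counter affected by the instruction is modified:
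\begin{itemize}
\item for an increment, it starts with one additional $\Put(\tau)$;
\item for a decrement, it starts with one additional $\Get(u)$;
\item for a reset, it omits every $\Put(\tau)$.
\end{itemize}
From the final state of the machine, the program performs $k$ phases without any puts and then enters $g_f$. The last hypothesis of Lemma~\ref{lem:embed} holds. A run of the machine to its final state gives an accepting execution, with each $\tau$ released as $u$ and each $\sigma$ as $v$.

Conversely, take an accepting execution. Assign to each get one event that it removes, choosing a $\sigma$ for each $\Get(v)$. This assignment is strictly increasing in the order of writing. The execution has as many operations $\Get(v)$ as $\Put(\sigma)$, so the $j$th $\Get(v)$ is assigned the $j$th $\sigma$. The operations $\Get(u)$ of the $j$th phase are then assigned distinct copies of $\tau$ written between the $(j-1)$th and the $j$th $\sigma$.

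In each round, the value read for a counter is therefore at most the value written for it in the preceding round, or zero in the first round. By induction on the rounds, the simulated instructions can be executed by the reset machine, and its counters are at least the values written. In particular, a simulated decrement reads a positive value, so the true counter is positive. The machine thus reaches its final state, and Lemma~\ref{lem:embed} completes the reduction. \qed

\section{Proof of Proposition~\ref{prop:fst}}\label{app:fst}

Given a deterministic Turing machine, write its computations as lists of configurations with separators, over an alphabet $\Gamma$ that does not contain $a$, $b$ or $\$$. Let $\mathit{Bad}$ be the set of pairs $(a^n,z)$, with $z\in\Gamma^*$, such that $z$ is not a halting computation from the blank tape with all configurations of length $n$.

A finite transducer recognizes $\mathit{Bad}$; this use of a unary input follows the idea of \cite{Ibarra}. A defect in $z$ is a violation of the regular format, a configuration whose length is not $n$, or a mismatch between two windows at distance $n+1$. The transducer guesses one defect and uses its input to measure the one length involved.

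Let $\Sigma=\Gamma\cup\{a,b,\$\}$, with the single link $\{a,b\}$. The other events are reported faithfully. The attacker's transducer has a \emph{free} state, in which it can erase and inject anything. Initially it chooses one of three modes:
\begin{enumerate}
\item deliver $a$ or $b$ and become free, which includes the attack-free behavior;
\item remove $a^n$ while delivering $z$, by running the transducer for $\mathit{Bad}$ to acceptance; then remove $b$, deliver $\$$, and become free;
\item remove some $a^nb$; then deliver any $z\$$ with $z\in\Gamma^*$; from then on release all events unchanged.
\end{enumerate}

Suppose that the machine halts, and choose $(a^n,z)\notin\mathit{Bad}$. A program that puts $a^nb$ and then performs $\Get(z\$)$ can proceed only in mode 3. Afterwards it has an empty perfect queue over $\{a,b\}$. The construction of Lemma~\ref{lem:embed} applies unchanged with $U=\{z\$,a,b\}$. Its nominal loop is safe, since the plant generates $\$$ only in the trap state. Safe controllability is therefore undecidable for this class.

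Suppose that the machine does not halt, so that $\mathit{Bad}$ contains all pairs. In mode 3, the string $a^nb$ is written before the transducer delivers anything. Mode 2 can therefore make the same deliveries at the same moments, and mode 3 can be deleted without changing safety. In the other modes, the queue matters only before the free state is reached, and only up to its first $b$. It can be replaced by a flag recording whether $b$ has been written and a counter for the pending $a$'s before it, with a zero test when $b$ is removed. The verifier becomes a one-counter automaton, for which reachability is decidable.

Safe controllability is thus decidable for the constructed class if and only if the machine does not halt. \qed

\end{document}
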